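# Binning Arbitrary Designs in Gaussian Kernel Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Binning replaces $n$ responses by $m$ averages over disjoint groups. For Gaussian kernel regularization, Shi and Yu analyzed it on equally spaced points in one dimension, while their application has an irregular design in three. We ask how many bins an arbitrary design needs.

The answer is the degrees of freedom $D$ of the unbinned fit. For every design in $\mathbb R^d$, every bandwidth and every regularization parameter, $C_d\,\delta^{-\max(1,d/2)}\log^{3d+2}(1/\delta)\,D$ weighted bin averages retain efficiency $1-\delta$ for all linear functionals at once. The risk at every regression function then increases by a factor of at most $(1-\sqrt\delta)^{-2}$. The bound has no logarithm of $n$ or of $D$, and its power of $\delta$ is optimal.

When the regularization parameter is at most one, every design needs order $D$ summaries, even if arbitrary linear combinations of the responses are allowed. If only unweighted averages are allowed, the worst-case number of bins has exact order $D\log(en/D)$.

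KEY WORDS: Barrier method, Binning, Degrees of freedom, Fock space, Gaussian reproducing kernel, Irregular design.

## 1 Introduction

Suppose that
$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n,$$
where the $x_i\in\mathbb R^d$ are fixed, possibly repeated, and the errors are uncorrelated with mean zero and variance $\sigma^2$. Let $\mathcal F$ be the reproducing kernel Hilbert space of $K(x,x')=\exp(-|x-x'|^2/2\omega^2)$. For $\lambda>0$, Gaussian kernel regularization returns the minimizer $\hat f$ of
$$\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\|f\|_{\mathcal F}^2 .$$
With $G=(K(x_i,x_j))$, its smoother matrix and degrees of freedom are
$$S=G(G+\lambda I)^{-1},\qquad D=\operatorname{tr}S .$$

In the statistics literature, the efficiency of grouped regression goes back at least to Prais and Aitchison (1954). Shi and Yu (2006) studied binning for the periodic Gaussian kernel on an equally spaced design, where the eigenvectors of $G$ are known. They also binned an irregular three-dimensional data set with the ordinary Gaussian kernel, and found that few bins were enough. Their analysis does not reach such designs, which may concentrate near curves or cluster at many scales.

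In the machine learning literature, several methods reduce the problem to dimension about $D$. Examples are the sketches of Yang et al (2017) and the Nyström approximation with $O(D\log D)$ columns of Musco and Musco (2017). These use dense linear combinations of the responses, whereas binning lets each response enter only one average. Gaussian processes have been conditioned on bin integrals by Smith et al (2018), on clusters of a prescribed radius by Terenin et al (2024), and on general linear summaries by Arora and Geoga (2026). The closest method is that of Wenger et al (2024), who choose sparse summaries by numerical optimization. We know of no earlier bound on the number of bins in terms of $D$ and $d$ alone.

In this paper we prove such a bound and show that it is linear in $D$. Section 2 defines the binned estimator and its loss of efficiency. Section 3 contains the main new tool, a packing theorem for the vectors that factor $S$. In section 4 a greedy scheme turns the packing theorem into bins. Section 5 gives matching lower bounds, and section 6 summarizes the results and their limits.

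Throughout, $C_d$ and $c_d$ are positive constants that depend only on $d$ and may change between occurrences. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, $\preceq$ for the positive semidefinite order and $\circ$ for the entrywise product.

## 2 Gaussian Kernel Regularization on Binned Data

### 2.1 Weighted Bins

A *binning* consists of disjoint nonempty sets $B_1,\dots,B_m\subset\{1,\dots,n\}$ and unit vectors $w_j\in\mathbb R^n$, with $w_j$ positive on $B_j$ and zero elsewhere. Observations in no bin are ignored. Up to a known factor, $w_j^Ty$ is a weighted average of the responses in $B_j$. The binning is *simple* if each $w_j$ is constant on $B_j$.

Put $P=\sum_jw_jw_j^T$ and $Xf=(f(x_1),\dots,f(x_n))^T$. The binned estimator $\hat f_P$ minimizes
$$|P(y-Xf)|^2+\lambda\|f\|_{\mathcal F}^2 . \tag{1}$$
This is an $m$-dimensional linear problem. It is also the estimator of Wenger et al (2024), and it makes sense for any orthogonal projection $P$.

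In (1), an average of $y$ is compared with the same average of $f$. Shi and Yu compare it with the value of $f$ at the bin center. We avoid that substitution because it adds a bias: on $m$ equal bins it attenuates even $\cos 2\pi x$ by a relative amount of order $m^{-2}$, however large $n$ is.

### 2.2 Efficiency Properties

Define the *loss* of $P$ by
$$\Delta(P)=\|(I-P)S(I-P)\|\in[0,1),$$
and let $\operatorname{Risk}(\hat f_P,f)=n^{-1}\sum_iE(\hat f_P(x_i)-f(x_i))^2$. For $g\in\mathcal F$ let
$$r_P(g)=\sup\{E\langle g,\hat f_P-f\rangle^2:\ \|f\|_{\mathcal F}^2\le\sigma^2/\lambda\}.$$
The functionals $\langle g,\cdot\rangle$ include all values and derivatives at all points of $\mathbb R^d$.

**Proposition 1** *Let $P$ be an orthogonal projection and $\Delta=\Delta(P)$.*

*(a) For every function $f$, whether or not it lies in $\mathcal F$,*
$$\operatorname{Risk}(\hat f_P,f)\le(1-\sqrt\Delta)^{-2}\operatorname{Risk}(\hat f,f).$$

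*(b) $\inf_{g\ne0}r_I(g)/r_P(g)=1-\Delta$.*

The proof is in the appendix. Part (b), which rests on a classical identity (cf Li 1982), identifies $1-\Delta$ as the efficiency for the least favorable functional. By part (a), every upper bound on the risk of $\hat f$ passes to the binned estimator, with the same leading constant when $\Delta\to0$.

## 3 The Angular Structure of the Smoother Matrix

Let $\Sigma=X^*X$ and $\phi_i=(\Sigma+\lambda I)^{-1/2}K(x_i,\cdot)\in\mathcal F$. Then
$$\langle\phi_i,\phi_j\rangle=S_{ij},\qquad Q_0:=\sum_i\phi_i\phi_i^*=\Sigma(\Sigma+\lambda I)^{-1},\qquad \operatorname{tr}Q_0=D .$$
Two observations can be merged at little cost when their vectors $\phi_i$ are nearly parallel. A general family of vectors in $D$ dimensions can contain exponentially many separated directions. For the Gaussian kernel the number is linear, even after a change of inner product.

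**Theorem 1** *Let $\rho\succeq0$ be a finite rank operator on $\mathcal F$, and let $0<\eta\le1/4$. Let $Y\subset\{1,\dots,n\}$ satisfy $\langle\phi_i,\rho\phi_i\rangle\ge S_{ii}$ for all $i\in Y$. Suppose that all distinct $i,j\in Y$ satisfy*
$$\frac{\langle\phi_i,\rho\phi_j\rangle^2}{\langle\phi_i,\rho\phi_i\rangle\langle\phi_j,\rho\phi_j\rangle}\le1-\eta\qquad\text{or}\qquad|x_i-x_j|\ge\omega/2 . \tag{2}$$
*Then*
$$|Y|\le C_d\,\eta^{-d/2}\log^{3d}(1/\eta)\,(D+\operatorname{tr}\rho).$$

The proof applies a polynomial entrywise to the correlation matrix of $Y$, making it close to the identity and hence of high rank (cf Alon 2009). On the other hand, entrywise powers increase the approximate rank only polynomially. The two lemmas below establish this second fact.

Rescale so that $\omega=1$. We use the Fock space representation of Bargmann (1961). For $z\in\mathbb C^d$ let
$$e_z=e^{-|z|^2/2}\big(z^\alpha/\sqrt{\alpha!}\big)_{\alpha\in\mathbb N^d}\in\ell^2 ,$$
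with inner products linear in the second argument. Then $K(z,z'):=\langle e_z,e_{z'}\rangle$ extends the Gaussian kernel, and $K(x,\cdot)\mapsto e_x$ identifies $\mathcal F$ with the real sequences in $\ell^2$. Direct calculation gives
$$|K(z,z')|=e^{-|z-z'|^2/2},\qquad\langle e_{\sqrt tz},e_{\sqrt tz'}\rangle=K(z,z')^t,\qquad\pi^{-d}\int_{\mathbb C^d}e_ze_z^*\,dz=I .$$

A *kernel of level $t$* is a function $A(z,z')=\langle e_{\sqrt tz},\mathbf Ae_{\sqrt tz'}\rangle$ with $\mathbf A\succeq0$ bounded. Ranks and inequalities for kernels of the same level refer to their operators. They pass to the matrices obtained by evaluating the kernels at finitely many points. The identity operator has kernel $K^t$, and
$$\operatorname{tr}\mathbf A=(t/\pi)^d\int A(z,z)\,dz . \tag{3}$$
The map $e_{\sqrt{s+t}\,z}\mapsto e_{\sqrt sz}\otimes e_{\sqrt tz}$ preserves inner products, so it extends to an isometry $J$. Hence the pointwise product of kernels of levels $s$ and $t$ has level $s+t$, with operator $J^*(\mathbf A\otimes\mathbf B)J$. Compressions of this type appear in quantum cloning (Werner 1998).

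**Lemma 1** *Let $A$ have level $t$, and assume in each part that the integral is finite.*

*(a) For $k\ge1$, there is a kernel $F$ of level $t$ with*
$$A\preceq K^t+F,\qquad\operatorname{rank}F\le(t/\pi)^d\int A(z,z)^{1/k}dz.$$

*(b) If $A\preceq K^t$, there is a kernel $F$ of level $t$ with*
$$K^t\preceq2A+F,\qquad\operatorname{rank}F\le2(t/\pi)^d\int(1-A(z,z))\,dz.$$

**Lemma 2** *Let $U$ be the level one kernel of $I-Q$, where $0\preceq Q\preceq I$ has finite rank. For each integer $t\ge3$ there are kernels $E,F$ of level $2t$ with*
$$K^{2t}\preceq E+F,\qquad E(z,z)\le2\,(2U(z,z))^t,\qquad\operatorname{rank}F\le\Lambda_t\operatorname{tr}Q,$$
*where $\Lambda_t=22(32t)^d\lceil\log t\rceil^{2d}$.*

Both lemmas and Theorem 1 are proved in the appendix.

## 4 Binning an Arbitrary Design

### 4.1 Greedy Binning Scheme

Theorem 1 concerns one inner product at a time, whereas $\Delta(P)$ is a supremum over all directions. We therefore choose the bins one by one, each time in an inner product that emphasizes the directions served worst so far. Progress is measured by the barrier potential of Batson et al (2012).

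**Theorem 2** *For every design in $\mathbb R^d$, all $\omega,\lambda>0$ and every $0<\delta\le1/2$, there is a binning with $\Delta(P)\le\delta$ and*
$$m\le C_d\,\delta^{-\max(1,d/2)}\log^{3d+2}(1/\delta)\,D .$$
*The design points in each bin form a set of diameter at most $\omega$.*

**Proof:** Let $V$ be spanned by the eigenvectors of $Q_0$ with eigenvalue above $\delta/2$, so that $\dim V\le2D/\delta$. If $V=0$, take $P=0$. Otherwise let $v_i$ be the projection of $\phi_i$ on $V$, and let $S_1=(\langle v_i,v_j\rangle)$. Since $\|S-S_1\|\le\delta/2$, it suffices to achieve $\|(I-P)S_1(I-P)\|\le\delta/2$.

*The scheme.* Put $\beta=6/\delta$ and $\ell=\log\beta$. A time $s$ runs from $0$ to $\ell$, and we set
$$\alpha=e^s,\qquad u=2+s/\ell,\qquad\eta=\alpha/(4\beta).$$
Let $\mathcal U$ be the set of indices not yet binned. Each bin will have a center $c\in V$ and weights proportional to numbers $b_i>0$. Its members have residuals $r_i=v_i-b_ic$. On $V$ define
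$$R=\alpha\sum_{i\in\mathcal U}v_iv_i^*+\beta\sum_{i\notin\mathcal U}r_ir_i^*,\qquad W=(uI-R)^{-1},\qquad\Phi=\operatorname{tr}W .$$
We will maintain $R\prec uI$, which implies $W\succeq I/3$. Initially $R\preceq I$, so $\Phi\le\dim V$.

Call $\mu_i=\alpha|Wv_i|^2$ the mass of $i\in\mathcal U$. For $v_j\ne0$ and $c=\pm v_j$, the *cone* of $(j,c)$ consists of the $i\in\mathcal U$ with
$$v_i\neq0,\qquad|x_i-x_j|\le\omega/2,\qquad\langle Wv_i,Wc\rangle\ge\sqrt{1-\eta}\,|Wv_i||Wc| .$$
There are two moves.

1. If some $\mu_i\ge1/100$, make $\{i\}$ a bin, with $c=v_i$ and $r_i=0$.
2. Otherwise, if a cone has total mass at least $1/100$, make a bin from a subset of it with mass $\mu\in[1/100,1/50]$. Use its center $c$ and $b_i=\langle Wv_i,Wc\rangle/|Wc|^2$.

Time advances only when no move is available. For a fixed collection of bins, availability is a closed condition on $s$, and there are at most $n$ moves in all.

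*Each move lowers $\Phi$ by at least $1/300$.* In move 1, the Sherman–Morrison formula and $W\preceq3W^2$ give a decrease of at least $\mu_i/(1+3\mu_i)\ge1/103$.

In move 2, with sums over the new bin, let
$$A=\alpha\sum W^{1/2}v_iv_i^*W^{1/2},\qquad Z=\beta\sum W^{1/2}r_ir_i^*W^{1/2}.$$
Since $|Wr_i|^2\le\eta|Wv_i|^2$, we have $\operatorname{tr}WA=\mu$ and $\operatorname{tr}WZ\le\mu/4$. Hence $\|A\|\le3\mu$ and $\|Z\|\le3\mu/4$. The new value of $uI-R$ is $W^{-1/2}(I+A-Z)W^{-1/2}\succ0$. Moreover
$$(I+A-Z)^{-1}\preceq I-(A-Z)+2(A-Z)^2\preceq I-(1-12\mu)A+(1+3\mu)Z .$$
Thus $\Phi$ falls by at least $(1-12\mu)\mu-(1+3\mu)\mu/4\ge\mu/3\ge1/300$.

*Between moves $\Phi$ grows slowly.* Differentiation gives
$$\frac{d\Phi}{ds}=\sum_{i\in\mathcal U}\mu_i-\frac{\operatorname{tr}W^2}{\ell}.$$
Let $\rho=\alpha\ell D\,W^2/\operatorname{tr}W^2$, extended by zero on $V^\perp$. Call $i\in\mathcal U$ *light* if $\langle\phi_i,\rho\phi_i\rangle<S_{ii}$, that is, if $\mu_i<S_{ii}\operatorname{tr}W^2/(\ell D)$. The light indices have total mass at most $\operatorname{tr}W^2/\ell$.

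Among the other indices of $\mathcal U$, choose a maximal set $Y$ satisfying (2). By maximality, all these indices lie in the $2|Y|$ cones $(j,\pm v_j)$, $j\in Y$. Each cone has mass below $1/100$. Since $\operatorname{tr}\rho=\alpha\ell D$ and $1\le\alpha\le\beta$, Theorem 1 yields
$$\frac{d\Phi}{ds}\le\frac{|Y|}{50}\le C_d(\beta/\alpha)^{d/2}\ell^{3d}(1+\alpha\ell)D\le C_d\,\beta^{\max(1,d/2)}\ell^{3d+1}D .$$

*Conclusion.* The potential stays finite, so $R\prec uI$ persists until $s=\ell$. The potential also stays positive, so
$$m/300\le2D/\delta+C_d\,\beta^{\max(1,d/2)}\ell^{3d+2}D .$$
At the end $\alpha=\beta$ and $R\prec3I$. For a unit vector $g\in V$, let $a=(\langle g,v_i\rangle)_i$. Approximating $a_i$ on each bin by $\langle g,c\rangle b_i$ gives
$$|(I-P)a|^2\le\sum_{i\in\mathcal U}\langle g,v_i\rangle^2+\sum_{i\notin\mathcal U}\langle g,r_i\rangle^2\le3/\beta=\delta/2 .$$
The supremum of the left side over $g$ is $\|(I-P)S_1(I-P)\|$. □

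The bins do not depend on the responses. Since $S$ decreases with $\lambda$, they also serve every larger $\lambda$.

### 4.2 Simple Binning Scheme

The weights can be removed at the price of one logarithm.

**Theorem 3** *In the setting of Theorem 2 there is a simple binning with $\Delta\le\delta$ and at most $C(d,\delta)\,D\log(en/D)$ bins.*

**Proof:** Take $P$ from Theorem 2 with loss at most $\delta/4$. Put $\theta=\sqrt{\delta/8}$ and $n_j=|B_j|$. In $B_j$, discard the indices with weight below $\theta/\sqrt{n_j}$. Group the rest according to which interval $((1-\theta)^{l+1},(1-\theta)^l]$ contains their weight. Let $P'$ be the projection of this simple binning.

Discarding and rounding each contribute a squared error of at most $\theta^2$, so $|(I-P')w_j|^2\le\delta/4$. These vectors have disjoint supports, so $\|(I-P')P\|\le\sqrt\delta/2$. Therefore
$$\sqrt{\Delta(P')}=\|(I-P')S^{1/2}\|\le\|(I-P)S^{1/2}\|+\|(I-P')P\|\le\sqrt\delta .$$
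Each $B_j$ produces at most $C(\delta)\log(en_j)$ groups. By concavity the total is at most $C(\delta)\,m\log(en/m)$. This is increasing for $m\le n$, and $m\le\min(n,C(d,\delta)D)$, which gives the bound. □

## 5 Lower Bounds

### 5.1 Every Design

We first compare binning with arbitrary linear summaries of the responses.

**Theorem 4** *Let $\lambda\le1$. For every design in $\mathbb R^d$ and every $\omega$, an orthogonal projection with $\Delta(P)\le1/3$ has rank at least $c_dD$.*

The proof is in the appendix. Thus, for fixed $d$, fixed $\delta\le1/3$ and $\lambda\le1$, disjoint positive averages are within a constant factor of the best linear compression on each individual design. In the Gaussian process interpretation, $\lambda\le1$ means that the noise variance is at most the prior variance.

### 5.2 Clustered Designs

The remaining features of Theorems 2 and 3 are forced by designs made of tight clusters. We use the familiar flat limit of the Gaussian kernel.

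**Lemma 3** *Let $\Pi$ be the least squares projection onto polynomials of degree at most $p$ at points $\xi_1,\dots,\xi_{n_0}\in\mathbb R^d$. The direct sum of $k$ copies of $\Pi$ is a limit of smoother matrices $S$ of designs in $\mathbb R^d$.*

**Proof:** Take $\omega=1$, $x_i=h\xi_i$ and $\lambda=h^{2p+1}$. Let $M_j=((\xi_i^T\xi_l)^j/j!)_{i,l}\succeq0$ and $H=\operatorname{diag}(e^{-h^2|\xi_i|^2/2})$. As $h\to0$,
$$G/\lambda=H\Big(\sum_{j\le p}h^{2j-2p-1}M_j\Big)H+O(h).$$
The range of the first term tends to that of $\Pi$, and its nonzero eigenvalues tend to infinity. Hence $S\to\Pi$. Now place $k$ translates of this design far apart. □

In particular, Theorem 2 also applies to polynomial least squares. For any design and degree, $C(d,\delta)\operatorname{rank}\Pi$ weighted averages keep a fraction $1-\delta$ of the Fisher information in every direction.

**Theorem 5** *(a) For $0<\delta\le c_d$ there are designs and parameters, with $D$ arbitrarily large, for which $\Delta(P)\le\delta$ requires $m\ge c_d\,\delta^{-\max(1,d/2)}D$ bins.*

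*(b) For all $k\ge1$ and $L\ge2$ there are a design on the line and parameters, with $n=k(4^L-1)/3$ and $k\le D\le3k$, for which a simple binning with $\Delta(P)\le1/20$ has $m\ge kL/2$. This is of order $D\log(en/D)$.*

*(c) There are a design in $\mathbb R^d$ and parameters, with $D\le d+2$, for which $\Delta(P)\le1/5$ requires $m\ge e^{(d+1)/4}/4$ bins.*

**Proof:** Replacing $S$ by $S'$ changes every loss by at most $\|S-S'\|$, so we may use Lemma 3.

(a) For $n$ distant points and $\lambda=1/(2\delta)-1$, the matrix $S$ is close to $2\delta I$. This forces $m=n\ge D/(3\delta)$.

For the exponent $d/2$, put $r^2=4(d+1)\delta$ and take $p=1$. Let the $\xi_i$ form a cubic grid with mean zero, identity covariance and spacing at most $r$. The limit matrix is $AA^T$, where the rows of $A$ are the vectors $n_0^{-1/2}(1,\xi_i)$ placed in each of the $k$ blocks of $\mathbb R^{k(d+1)}$. Choose $S$ within $\delta$ of $AA^T$, with $k\le D\le2k(d+1)$.

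If $\Delta(P)\le\delta$, then $\|(I-P)A\|_F^2\le2\delta k(d+1)$. The rows of $PA$ lie on $m$ lines through the origin. By Markov's inequality, at least half the rows of $A$ make an angle of sine at most $r$ with one of these lines. For small $r$, the rows close to a given line belong to one block, and their $\xi_i$ form a set of diameter at most $C_dr$. There are at most $C_dr^dn_0$ such rows, so $m\ge c_dkr^{-d}$.

(b) Take $p=1$, and let $\xi$ contain the value $2^j$ exactly $4^{L-j}$ times, for $j=1,\dots,L$. Let $A$ have $k$ columns, each equal to $\xi/|\xi|$ on one cluster and zero elsewhere. The limit matrix dominates $AA^T$.

The matrix $A$ has $kL$ distinct rows, and the copies of each have total squared length $1/L$. Around each distinct row $a$ take the open ball of radius $|a|/3$. These balls are disjoint and avoid the origin. For a simple binning, $PA$ has at most $m$ distinct nonzero rows. If $m<kL/2$, they miss at least half the balls, so $\|(I-P)A\|_F^2\ge k/18$. The limiting loss is then at least $1/18$.

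(c) Take $p=k=1$, let $\xi$ range over $\{-1,1\}^d$, and define $A$ as in (a). By Hoeffding's inequality, a given line is within angle $\pi/4$ of at most a fraction $2e^{-(d+1)/4}$ of the rows. If $m<e^{(d+1)/4}/4$, then $\|(I-P)A\|_F^2\ge(d+1)/4$, and the limiting loss is at least $1/4$. □

## 6 Summaries

In fixed dimension, Gaussian kernel regularization can be fitted from a number of bin averages proportional to its degrees of freedom, with no assumption on the design. Weights within the bins are necessary for this, since unweighted averages need order $D\log(en/D)$ bins in the worst case. The dependence on the tolerance is optimal up to powers of $\log(1/\delta)$, and the constant must grow at least exponentially with $d$.

The construction uses $S$, so it does not by itself speed up a single fit. Once the bins are chosen and an $m\times m$ matrix is factored, the coefficients for each further response vector cost $O(n+m^2)$ operations. The bins have small diameter but need not be rectangles or intervals. We have not treated the periodic kernel or the hinge loss.

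## Appendix

**Proof of Proposition 1:**

(a) The fitted values are $S_Py$ with $S_P=(GP+\lambda I)^{-1}GP$. We have $GP+\lambda I=(G+\lambda I)(I-S(I-P))$, and $\|S(I-P)\|^2\le\Delta$ because $S^2\preceq S$. Thus $Z=(I-S(I-P))^{-1}$ has norm at most $(1-\sqrt\Delta)^{-1}$, and
$$I-S_P=Z(I-S),\qquad S_P=ZSP .$$
Insert these in $n\operatorname{Risk}(\hat f_P,f)=|(I-S_P)Xf|^2+\sigma^2\|S_P\|_F^2$.

(b) Let $h=(X^*PX+\lambda I)^{-1}g$. Then $\langle g,\hat f_P-f\rangle=-\lambda\langle h,f\rangle+\epsilon^TPXh$, so
$$r_P(g)=\sigma^2(\lambda\|h\|_{\mathcal F}^2+|PXh|^2)=\sigma^2\langle g,(X^*PX+\lambda I)^{-1}g\rangle .$$
With $A=\Sigma+\lambda I$, write $X^*PX+\lambda I=A^{1/2}(I-N)A^{1/2}$. Here $N=A^{-1/2}X^*(I-P)XA^{-1/2}\succeq0$ has norm $\Delta$, since $XA^{-1}X^*=S$. The largest ratio $r_P(g)/r_I(g)$ is therefore $1/(1-\Delta)$. □

**Proof of Lemma 1:**

(a) For a unit vector $e$, Jensen's inequality gives $\langle e,\mathbf A^{1/k}e\rangle\le\langle e,\mathbf Ae\rangle^{1/k}$. By (3), the stated bound is at least $\operatorname{tr}\mathbf A^{1/k}$. This is the inequality of Berezin (1972) and Lieb (1973). The trace bounds the number of eigenvalues above one, so we take $\mathbf F=(\mathbf A-I)_+$.

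(b) Take $\mathbf F=(I-2\mathbf A)_+$. Its rank is the number of eigenvalues of $I-\mathbf A$ above $1/2$, which is at most $2\operatorname{tr}(I-\mathbf A)$. Apply (3). □

**Proof of Lemma 2:**

Write $Q(z,z')$ for the level one kernel of $Q$, and put $g(z)=Q(z,z)=1-U(z,z)$. Let $\mathbf T$ be the operator of the level two kernel $Q(z,z')K(z,z')$. It has finite trace, and $0\preceq\mathbf T\preceq I$. Let $\Pi$ be its spectral projection for $(1/2,1]$, and put $b(z)=|\Pi e_{\sqrt2z}|^2$.

Let $A$ be the level two kernel of $I-\Pi$. Since $I-\Pi\preceq2(I-\mathbf T)$, we have $A(z,z)=1-b(z)\le2U(z,z)$. Apply Lemma 1(b) to $A^t$ and take $E=2A^t$. With $p=\lceil\log t\rceil$,
$$1-(1-b)^t\le\min(1,tb)\le(tb)^{1/p}\le e\,b^{1/p},$$
and hence
$$\operatorname{rank}F\le2e(2t/\pi)^d\int b^{1/p}. \tag{4}$$

To bound the integral, use $|\Pi e_{\sqrt2z}|\le2|\Pi\mathbf Te_{\sqrt2z}|$ together with
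$$\mathbf Te_{\sqrt2z}=(2/\pi)^d\int e_{\sqrt2z'}\,Q(z',z)K(z',z)\,dz',\qquad|Q(z',z)|\le\sqrt{g(z)} .$$
With the probability density $\gamma(z)=(2\pi)^{-d}e^{-|z|^2/2}$ on $\mathbb C^d$, this gives $\sqrt b\le2\cdot4^d\sqrt g\,(\gamma*\sqrt b)$. By Jensen's inequality,
$$b\le\kappa\,g\,(\gamma*b),\qquad\kappa=4\cdot16^d .$$
Apply this inequality $p$ times and finish with $b\le1$. With $\zeta_0=0$, we obtain
$$b(z)\le\kappa^pg(z)\int\prod_{j=1}^{p-1}\gamma(\zeta_j-\zeta_{j-1})\,g(z+\zeta_j)\,d\zeta_1\cdots d\zeta_{p-1}.$$
Since $\sum|\zeta_j|^2\le p^2\sum|\zeta_j-\zeta_{j-1}|^2$, the product of the Gaussian factors is at most $\prod\gamma(\zeta_j/p)$. Therefore $b\le\kappa^pg\,\tilde g^{\,p-1}$, where $\tilde g(z)=\int g(z+\zeta)\gamma(\zeta/p)\,d\zeta$ satisfies $\int\tilde g=p^{2d}\int g$. Hölder's inequality and (3) give
$$\int b^{1/p}\le\kappa p^{2d}\int g=\kappa p^{2d}\pi^d\operatorname{tr}Q .$$
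Substitute this in (4) and use $8e<22$. □

**Proof of Theorem 1:**

Take $\omega=1$ and let $M=|Y|$. By (2), the points $x_i$, $i\in Y$, are distinct. Write $e_i=e_{x_i}$.

*Parameters.* For even $k\ge4$, put $t=k+1$ and $\tau=1/(32\Lambda_t)$. Choose the smallest such $k$ with
$$\max(2e^{-k\sqrt\eta},\,e^{-k/8})\le\sqrt\tau .$$
Since $\Lambda_t$ grows polynomially, $k\le C_d\eta^{-1/2}\log(1/\eta)$. Hence $\Lambda_t\le C_d\eta^{-d/2}\log^{3d}(1/\eta)$, and it suffices to prove
$$M\le86\Lambda_t(D+\operatorname{tr}\rho). \tag{5}$$

With $T_k$ the Chebyshev polynomial, let
$$q(s)=\frac{T_k(s/\sqrt{1-\eta})}{T_k(1/\sqrt{1-\eta})}=\sum_{j=0}^{k/2}q_js^{k-2j}.$$
The denominator equals $\cosh(k\operatorname{artanh}\sqrt\eta)\ge\max(1,e^{k\sqrt\eta}/2)$. The absolute coefficients of $T_k$ sum to at most $(1+\sqrt2)^k$. Thus
$$q(1)=1,\quad|q|\le1\text{ on }[-1,1],\quad|q(s)|\le\sqrt\tau\text{ if }s^2\le1-\eta,\quad\sum_j|q_j|\le3^k. \tag{6}$$

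*Two kernels.* Let $C$ be the level one kernel of
$$\mathbf C=8\lambda(\Sigma+\lambda I)^{-1/2}\rho\,(\Sigma+\lambda I)^{-1/2}.$$
Then $\operatorname{tr}\mathbf C\le8\operatorname{tr}\rho$ and $c_i:=C(x_i,x_i)\ge8\lambda S_{ii}>0$ for $i\in Y$. The quotient in (2) is $\Psi_{ij}^2$, where $\Psi_{ij}=C(x_i,x_j)/\sqrt{c_ic_j}$.

The second kernel comes from a regularized form of the scaling of Forster (2002). The Gram matrix $G_Y$ is positive definite. Expanding in principal minors gives $\det(I+\operatorname{diag}(a)G_Y)\ge c\prod(1+a_i)$ for all $a\in(0,\infty)^Y$, with some $c>0$. Therefore
$$\log\det(I+\operatorname{diag}(a)G_Y)-\tau\sum\log a_i$$
attains its minimum. At a minimizer, let $U$ be the level one kernel of $\mathbf U=(I+\sum_Ya_ie_ie_i^*)^{-1}$, and put $u_i=U(x_i,x_i)$. Stationarity gives
$$a_iu_i=\tau,\qquad\operatorname{tr}(I-\mathbf U)=\sum_Y a_iu_i=\tau M .$$
The matrix $H_{ij}=\sqrt{a_ia_j}\,U(x_i,x_j)$ equals $G_a(I+G_a)^{-1}$, where $G_a=(\sqrt{a_ia_j}\,G_{ij})$. So $0\preceq H\preceq I$, and
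$$\sum_jH_{ij}^2\le H_{ii}=\tau . \tag{7}$$
Split $Y$ into $Y_1=\{i:u_i\le c_i/4\}$ and its complement $Y_2$, of sizes $M_1$ and $M_2$.

*The size of $Y_2$.* For $i\in Y_2$ we have $a_i<4\tau/c_i$, so $a_i\langle e_i,(I-Q_0)e_i\rangle=a_i\lambda S_{ii}\le\tau/2$. Let $\Sigma_2=\sum_{Y_2}a_ie_ie_i^*$ and $Z=\Sigma_2(I+\Sigma_2)^{-1}$. Using $\mathbf U\preceq(I+\Sigma_2)^{-1}$, $Z\preceq I$ and $Z\preceq\Sigma_2$,
$$\tau M_2=\operatorname{tr}\mathbf U\Sigma_2\le\operatorname{tr}Z\le\operatorname{tr}Q_0+\operatorname{tr}(I-Q_0)\Sigma_2\le D+\tau M_2/2 .$$
Hence $M_2\le64\Lambda_tD$.

*The size of $Y_1$.* Define the symmetric matrix
$$\Gamma_{ij}=\tau^{-1}H_{ij}\,K(x_i,x_j)^t\,q(\Psi_{ij}),\qquad i,j\in Y_1 .$$
Its diagonal entries equal one. For $i\ne j$, (2), (6) and the choice of $k$ give $|K(x_i,x_j)^tq(\Psi_{ij})|\le\sqrt\tau$. So (7) implies
$$\|\Gamma\|_F^2\le2M_1 . \tag{8}$$

Next we dominate $\Gamma$ by a matrix of small trace plus one of small rank. Write $\mathbf C=\sum_lf_lf_l^*$ with real $f_l$, and set
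$$h(z)=\sum_l\langle f_l,e_z\rangle^2=\Big\langle J^*\sum_lf_l\otimes f_l,\ e_{\sqrt2z}\Big\rangle .$$
Then $\overline{h(z)}h(z')$ has level two. Also $|h(z)|\le C(z,z)$, and $h(x_i)=c_i$ because $x_i$ is real. The kernel
$$\Theta(z,z')=K(z,z')^t\,U(z,z')\sum_j|q_j|\big(\overline{h(z)}h(z')\big)^jC(z,z')^{k-2j}$$
has level $t+1+k=2t$, and $\Theta(z,z)\le(3C(z,z))^k$.

By Lemma 1(a) and (3), $\Theta\preceq K^{2t}+F_1$ with $\operatorname{rank}F_1\le3(2t)^d\operatorname{tr}\mathbf C\le\Lambda_t\operatorname{tr}\rho$. By Lemma 2, $K^{2t}\preceq E+F_2$ with $\operatorname{rank}F_2\le\Lambda_t\tau M=M/32$.

Evaluate these kernels on $Y_1$, divide entry $(i,j)$ by $(u_ic_i^ku_jc_j^k)^{1/2}$, and mark the resulting matrices with a tilde. Then $\tilde\Theta$ is obtained from $\Gamma$ by replacing each coefficient of $q$ by its absolute value. The Schur product theorem gives
$$\Gamma\preceq\tilde\Theta\preceq\tilde E+\tilde F_1+\tilde F_2,\qquad\tilde E_{ii}\le4(2u_i/c_i)^k\le1/2 .$$
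Let $\Pi$ project onto the range of $\tilde F_1+\tilde F_2$, which has dimension $r\le\Lambda_t\operatorname{tr}\rho+M/32$. By (8),
$$M_1=\operatorname{tr}\Pi\Gamma+\operatorname{tr}(I-\Pi)\Gamma\le\sqrt r\,\|\Gamma\|_F+\operatorname{tr}\tilde E\le\sqrt{2rM_1}+M_1/2 .$$
Thus $M_1\le8r\le8\Lambda_t\operatorname{tr}\rho+M/4$. Adding the bound on $M_2$ proves (5). □

**Proof of Theorem 4:**

Take $\omega=1$. Let $N$ count the eigenvalues of $G$ above $\lambda/2$, or equivalently those of $S$ above $1/3$. By the Courant–Fischer theorem, $\operatorname{rank}P\ge N$. We show that $D\le C_dN$.

Choose $R_d$ so that the Gram matrix of any $R_d$-separated set has off-diagonal row sums below $1/2$. All its eigenvalues then exceed $1/2\ge\lambda/2$. By interlacing, a maximal separated subset of the design has at most $N$ points. So $N$ balls of radius $R_d$ cover the design.

Let $Q_1$ project onto the top $N$ eigenvectors of $\Sigma$. For an integer $p\ge1$, let $Q_2$ project onto the span of the functions
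$$e^{-|x-a|^2/2}(x-a)^\alpha/\sqrt{\alpha!},\qquad|\alpha|<p,$$
where $a$ ranges over the centers of the balls. Its rank is at most $Np^d$. Let $U_1,U_2$ be the level one kernels of $I-Q_1$ and $I-Q_2$.

On the design, the matrix of $U_1$ has norm at most $\lambda/2$. For fixed $a$, the displayed functions are orthonormal in $\mathcal F$. So for $r=|x_i-a|\le R_d$,
$$U_2(x_i,x_i)\le e^{-r^2}\sum_{j\ge p}r^{2j}/j!\le e^{R_d^2}2^{-p}.$$

Comparing Fourier transforms gives $G\preceq2^{d/2}G\circ G$. Apply Lemma 1(b) to $U_1U_2$, using $1-U_1U_2\le(1-U_1)+(1-U_2)$ on the diagonal. On the design this yields
$$G\preceq2^{d/2+1}U_1\circ U_2+F,\qquad\operatorname{rank}F\le2^{d+1}N(1+p^d).$$
Schur's inequality gives $\|U_1\circ U_2\|\le\|U_1\|\max_iU_2(x_i,x_i)\le C_d\lambda2^{-p}$. Hence, for every $p\ge1$, at most $C_dNp^d$ eigenvalues $\kappa_j$ of $G$ exceed $C_d\lambda2^{-p}$. It follows that
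$$D\le\sum_j\min(1,\kappa_j/\lambda)\le C_dN\Big(1+\sum_{p\ge1}(p+1)^d2^{-p}\Big)\le C_dN .\qquad\square$$
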